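\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\wh}{\widehat}

\begin{document}

\title[The kernel in $k$-NN estimation of SIR]{On the choice of the kernel in the $k$-nearest neighbors estimation of sliced inverse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the nonincreasing kernels $K$ for which the $k$-nearest neighbors kernel estimator of sliced inverse regression works for every link function. They are exactly those with $K(1^-)>0$. For these kernels, the estimated effective dimension reduction (EDR) space is $\sqrt n$-consistent, and asymptotically normal after studentization, for every distribution of a response of any dimension, as soon as $k\to\infty$ and $k/n\to0$. For every other kernel, such as the Epanechnikov kernel, there is a model with Gaussian predictors and a $C^\infty$ link in which the estimated direction becomes orthogonal to the true one along a subsequence. We describe all the possible limits and find how many neighbors restore consistency under a given modulus of continuity. The same criterion decides the universal consistency of the $k$-nearest neighbors kernel regression estimator.

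\bigskip

\noindent R{\tiny \'ESUM\'E}. Nous montrons que l'estimateur \`a noyau des $k$ plus proches voisins de la r\'egression inverse par tranches converge pour toute fonction de lien si et seulement si $K(1^-)>0$. Dans ce cas, l'espace EDR est estim\'e \`a la vitesse $\sqrt n$, quelle que soit la loi de la r\'eponse. Dans le cas contraire, nous d\'ecrivons toutes les limites possibles, ainsi que le nombre de voisins qui r\'etablit la convergence sous un module de continuit\'e donn\'e.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Sliced inverse regression (SIR), due to Li \cite{li91}, deals with the model
\begin{equation}\label{mod}
Y=F(\beta_1^\top X,\ldots,\beta_N^\top X,\varepsilon),
\end{equation}
in which $X$ takes values in $\R^d$, the noise $\varepsilon$ is independent of $X$, and nothing is known about the link $F$. The span of the $\beta_\ell$'s, called the effective dimension reduction (EDR) space, is recovered from the covariance matrix $\Lambda$ of $\E(X|Y)$. This matrix has been estimated by slicing (\cite{hsing92,li91,zhu95}), by kernel smoothing with a deterministic bandwidth (\cite{zhu96}), and by pairing each response with its nearest neighbor (\cite{hsing99}). Recently, Bengono Mintogo, Nkou and Nkiet \cite{source} proposed the $k$-nearest neighbors ($k$-NN) kernel method, where the bandwidth is the distance to the $k$th nearest response. They tried the Gaussian, Epanechnikov, biweight, triweight and triangular kernels, with very similar results. This agrees with the usual view that the kernel matters little.

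Since $F$ is arbitrary, one may replace $Y$ by $\psi(Y)$ for any strictly increasing $\psi$. This changes neither the EDR space nor $\Lambda$, but it does change the $k$-NN kernel weights. It is therefore natural to ask for which kernels the estimator of \cite{source} works \emph{for every} $F$. We prove that it does so if and only if the left limit $K(1^-)$ is positive. Among the five kernels above, only the Gaussian one qualifies. When $K(1^-)>0$, we obtain the $\sqrt n$ rate and a studentized central limit theorem for the EDR space, with no density, no smoothness and no undersmoothing condition. When $K(1^-)=0$, the estimated direction can be asymptotically orthogonal to the true one along a subsequence. For the usual kernels of this second type, consistency for all responses with a H\"older distribution function holds if and only if $k/\log n\to\infty$.

The $k$-NN kernel estimators go back to Moore and Yackel \cite{moore77} and Collomb \cite{collomb79}; see \cite{bengono25} for recent uniform rates. Their weights are also those of Dudani's rule \cite{dudani76} (triangular kernel) and of Cleveland's local regression \cite{cleveland79} (tricube kernel). Consistency for every distribution is classical for weights that depend on ranks (Stone \cite{stone77}), and for deterministic bandwidths, where the Epanechnikov kernel is allowed (\cite{devroye80}). Gy\"orfi, Pestov, Walk and Weiss \cite{gyorfi26} have lately replaced Stone's domination condition by $L^p$ bounds for unweighted neighbors in metric spaces. For $k$-NN kernel weights, the results we know either restrict the distribution or assume a kernel that is supported by $[0,1]$ and positive at $1$ (e.g., \cite{burba09,kpotufe11}). In the latter case the weights are comparable to uniform ones, and regression consistency follows from Stone's theorem, up to the handling of ties. To our knowledge, neither the necessity of $K(1^-)>0$ nor its sufficiency for kernels with unbounded support had been established. Concerning SIR, the fact that smoothing bias stays inside the EDR space is already used in \cite{li91}, and Hsing \cite{hsing99} obtained the $\sqrt n$ rate with a multivariate response for his first-neighbor estimator. The central limit theorems for kernel estimators in \cite{source,zhu96} require smooth densities and a narrow range of smoothing parameters.

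Section \ref{knn} recalls the estimator and Section \ref{asymp} states the results. Section \ref{ex} works out two examples, and Section \ref{proofs} contains the proofs.

\section{The estimation method}\label{knn}

\subsection{The target}
Let $(X,Y)$ take values in $\R^d\times\R^q$, with $\E\Vert X\Vert^2<\infty$; the setting of \cite{source} is $q=1$. We write $\mu$ for the distribution of $Y$, and put
\[
R(y)=\E(X|Y=y),\qquad \Gamma(y)=\mathrm{Cov}(X|Y=y),\qquad \Lambda=\E\big(R(Y)R(Y)^\top\big).
\]
Let $N$ be the rank of $\Lambda$, $P$ the orthogonal projector onto its range, and $Q=I_d-P$. The Moore--Penrose inverse of $\Lambda$ is $\Lambda^+$. Vectors and matrices carry the Euclidean norm, and $B(y,r)$ is a closed ball.

\subsection{The estimator}
Given an i.i.d. sample $(X_i,Y_i)_{1\leqslant i\leqslant n}$, let $H_n(y)$ be the $k_n$th smallest of the numbers $\Vert Y_j-y\Vert$, and
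\[
\wh f_n(y)=\frac1{nH_n^q(y)}\sum_{j=1}^nK\Big(\frac{\Vert Y_j-y\Vert}{H_n(y)}\Big),\quad
\wh g_n(y)=\frac1{nH_n^q(y)}\sum_{j=1}^nX_jK\Big(\frac{\Vert Y_j-y\Vert}{H_n(y)}\Big).
\]
For $b\geqslant0$, put $\wh R_b=\wh g_n/\max(\wh f_n,b)$, with $0/0=0$. If $H_n(y)=0$, which can happen at an atom, we set $\wh f_n(y)=\infty$ and let $\wh R_b(y)$ be the mean of the $X_j$'s with $Y_j=y$. The estimator of \cite{source} is
\[
\wh\Lambda_n=\frac1n\sum_{i=1}^n\wh R_{b_n}(Y_i)\wh R_{b_n}(Y_i)^\top .
\]
We denote by $\wh P_n$ the orthogonal projector onto the span of its $N$ leading eigenvectors.

We will use a matrix form. With the conventions $0/0=0$ and $K(\infty)=0$, put
\[
H_i=H_n(Y_i),\quad K_{ij}=K\Big(\frac{\Vert Y_j-Y_i\Vert}{H_i}\Big),\quad S_i=\sum_{j=1}^nK_{ij},\quad W_{ij}=\frac{K_{ij}}{S_i}.
\]
Let $\Theta$ be diagonal with entries $\theta_i=\min(1,\wh f_n(Y_i)/b_n)$, and let $M=W^\top\Theta^2W$. Matrices of size $n$ act on arrays $\mathbf x=(x_1,\ldots,x_n)$ of vectors by $(W\mathbf x)_i=\sum_jW_{ij}x_j$. With $\mathbf X=(X_1,\ldots,X_n)$, we have
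\[
\wh R_{b_n}(Y_i)=(\Theta W\mathbf X)_i,\qquad \wh\Lambda_n=\frac1n\sum_{j=1}^nX_j(M\mathbf X)_j^\top .
\]

\section{Asymptotic properties}\label{asymp}

\subsection{Assumptions}

\begin{Assumpt}\label{asK}
The function $K:[0,\infty)\to[0,\infty)$ is nonincreasing and $\int_{\R^q}K(\Vert u\Vert)\,du=1$.
\end{Assumpt}

\begin{Assumpt}\label{ask}
$k_n\to\infty$, $k_n/n\to0$, $b_n\geqslant0$ and $b_n\to0$.
\end{Assumpt}

\begin{Assumpt}\label{asM}
$\E\Vert X\Vert^4<\infty$, $\E(X)=0$, $\mathrm{Cov}(X)=I_d$, $1\leqslant N<d$, and $\E(QX\,|\,PX,Y)=0$.
\end{Assumpt}

\begin{Rmq}
Assumption \ref{asM} is the usual framework of SIR with standardized predictors. Its last condition follows from \eqref{mod} and the linearity condition of \cite{li91} when the range of $\Lambda$ is the whole EDR space. Monotonicity of $K$ is also assumed in \cite{source}. We drop two other hypotheses of that paper, which cannot be met as they are stated there. A density is never bounded away from zero on all of $\R$. A monotone integrable kernel is nonnegative, so its second moment cannot vanish. No result of \cite{source} is used in our proofs.
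\end{Rmq}

\subsection{Results}
Our first theorem answers the question of the introduction.

\begin{Theo}\label{th1}
Let $d\geqslant2$ and $q\geqslant1$. Under Assumptions \ref{asK} and \ref{ask}, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $K(1^-)>0$;
\item[(b)] $\wh\Lambda_n\to\Lambda$ in probability whenever $\E\Vert X\Vert^2<\infty$;
\item[(c)] $\wh P_n\to P$ in probability whenever Assumption \ref{asM} holds;
\item[(d)] $\wh P_n-P=\mathrm O_p(n^{-1/2})$ whenever Assumption \ref{asM} holds;
\item[(e)] $\E\int\Vert\wh R_0-R\Vert^2\,d\mu\to0$ whenever $\E\Vert X\Vert^2<\infty$.
\end{enumerate}
\end{Theo}

\noindent Statement (e) is the weak universal consistency of the ordinary $k$-NN kernel regression estimator. We turn to inference. For a symmetric $d\times d$ matrix $A$, put $\Xi=QA\Lambda^+$, $\wh\Xi=(I_d-\wh P_n)A(\wh P_n\wh\Lambda_n)^+$ and
\[
\sigma_A^2=4\,\E\big[(X^\top\Xi\,R(Y))^2\big],\qquad
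\wh\sigma_A^2=\frac4n\sum_{j=1}^n\big(X_j^\top\wh\Xi\,(M\mathbf X)_j\big)^2 .
\]

\begin{Theo}\label{th2}
Let Assumptions \ref{asK} to \ref{asM} hold.
\begin{enumerate}
\item[(i)] If $K(1^-)>0$ then, whatever $\mu$ is, for every $A$ with $\sigma_A>0$,
\[
\sqrt n\,\Tr\big(A(\wh P_n-P)\big)/\wh\sigma_A\stackrel{\mathscr D}{\rightarrow}\mathcal N(0,1).
\]
\item[(ii)] If $\mu$ is the sum of an absolutely continuous measure and a discrete measure, the same conclusion holds for every $K$, and
\[
\sqrt n(\wh P_n-P)=\frac1{\sqrt n}\sum_{j=1}^n\Big(QX_jR(Y_j)^\top\Lambda^++\Lambda^+R(Y_j)X_j^\top Q\Big)+\op(1).
\]
\end{enumerate}
\end{Theo}

\noindent Next we describe what happens when $K(1^-)=0$. Consider the set of matrices
\[
\mathscr Z=\big\{\Lambda+\E\big(w(Y)\Gamma(Y)\big)\ :\ w:\R^q\to[0,1]\text{ Borel}\big\}.
\]
It contains $\Lambda$ (for $w=0$) and $\E(XX^\top)$ (for $w=1$), and it does not change when $Y$ is replaced by a one-to-one function $\psi(Y)$. Let $\wh\Lambda_n^\psi$ be the estimator computed from the pairs $(X_i,\psi(Y_i))$. Let $\mathscr H$ be the space of increasing homeomorphisms of $[0,1]$, with the uniform topology.

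\begin{Theo}\label{th3}
Let Assumptions \ref{asK} and \ref{ask} hold, and $\E\Vert X\Vert^2<\infty$.
\begin{enumerate}
\item[(i)] The distance from $\wh\Lambda_n$ to $\mathscr Z$ tends to $0$ in probability.
\end{enumerate}
Suppose further that $q=1$ and $K(1^-)=0$.
\begin{enumerate}
\item[(ii)] Let $Y$ be uniform on $[0,1]$. For all $\psi$ in a dense $G_\delta$ subset of $\mathscr H$, every matrix of $\mathscr Z$ is the limit in probability of a subsequence of $(\wh\Lambda_n^\psi)$.
\item[(iii)] Let $Y$ have a density, and let $E\subset\R$ be compact with empty interior. There is a strictly increasing $C^\infty$ function $\psi$ such that a subsequence of $(\wh\Lambda_n^\psi)$ converges in probability to $\Lambda+\E(\ind_E(Y)\Gamma(Y))$.
\end{enumerate}
\end{Theo}

\noindent Any real response without atoms can be made uniform by applying its distribution function. So, for a generic monotone recoding of such a response, the set of limit points is exactly $\mathscr Z$.

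Finally, we ask how many neighbors make up for a kernel that vanishes at $1$. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(0^+)=0$ and $\omega(r)/r$ nonincreasing. Let $\mathscr P_\omega$ be the class of distributions of $(X,Y)$ such that $\E\Vert X\Vert^2<\infty$ and, for some $C<\infty$ and $\alpha\in(0,1]$,
\[
\mu(B(y,r))\leqslant C\,\omega(r^\alpha)\qquad\text{for all } y\in\R^q,\ 0<r\leqslant1 .
\]

\begin{Theo}\label{th4}
Let Assumptions \ref{asK} and \ref{ask} hold, and $\int_0^1K(1-t)\,t^{-1}dt<\infty$. Then $\wh\Lambda_n\to\Lambda$ in probability for every distribution in $\mathscr P_\omega$ if and only if
\begin{equation}\label{thr}
\frac n{k_n}\,\omega\big(e^{-ck_n}\big)\to0\qquad\text{for every }c>0 .
\end{equation}
\end{Theo}

\begin{Rmq}
The integral condition holds for the Epanechnikov, biweight, triweight, triangular and tricube kernels. For $\omega(r)=r$, condition \eqref{thr} reads $k_n/\log n\to\infty$. For $\omega(r)=(s+\log(1/r))^{-s}$ with $s>0$, it reads $k_n/n^{1/(1+s)}\to\infty$.
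\end{Rmq}

\begin{Rmq}
Our counterexamples depend on $K$ and on $(k_n)$, and they fail along subsequences. As in \cite{source}, the predictors are not standardized empirically. Under Assumption \ref{asM}, doing so changes $\wh\Lambda_n$ by $\mathrm O_p(n^{-1/2})$, by Lemma \ref{lmax} below. This leaves (c) and (d) unaffected, but it is not accounted for in Theorem \ref{th2}.
\end{Rmq}

\section{Examples}\label{ex}

\noindent In both models, $X\sim\mathcal N(0,I_d)$ with $d\geqslant 2$, $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, and $\Vert\beta\Vert=1$.

\medskip

\noindent\textbf{Model A:} $Y=2\beta^\top X+\varepsilon$, with $d=5$.

\smallskip

\noindent This is Model 1 of \cite{source}. Here $\Lambda=\frac45\beta\beta^\top$, and Theorem \ref{th2}(ii) gives $n\Vert\wh P_n-P\Vert^2\stackrel{\mathscr D}{\rightarrow}\frac52\chi_4^2$ for every kernel. At $n=400$, this limit predicts a mean of $0.149$ for $\Vert\wh P_n-P\Vert$. The means reported in \cite{source} for the five kernels range from $0.160$ to $0.176$. The variance formula in Theorem 3.1 of \cite{source} would predict half our value.

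\medskip

\noindent\textbf{Model B:} $Y=\psi(Y_0)$, where $Y_0=V(V+1)$ and $V=\beta^\top X+\varepsilon$.

\smallskip

\noindent Given $Y_0=s^2-1/4$, the variable $V+1/2$ equals $s$ or $-s$, with odds $e^{s/2}$. Moreover, $\beta^\top X-V/2$ is independent of $V$ and has variance $1/2$. Hence
\[
\E(X|Y_0)=\tfrac12\big(s\tanh(s/4)-\tfrac12\big)\beta,\qquad \mathrm{Cov}(X|Y_0)=I_d+(v(Y_0)-1)\beta\beta^\top,
\]
where $v(Y_0)=\frac12+\frac14s^2\cosh^{-2}(s/4)$. So Assumption \ref{asM} holds with $P=\beta\beta^\top$, for every strictly increasing $\psi$.

Since $v>1$ near $s=4$, the number $\gamma=\E(v(Y_0)-1)^+$ is positive. Choose a compact set $E\subset\{v\leqslant1\}\setminus\mathbb Q$ such that $\Prob(v(Y_0)\leqslant1,\,Y_0\notin E)<\gamma$. Then $\gamma'=\E[(v(Y_0)-1)\ind_{\{Y_0\notin E\}}]>0$. If $K(1^-)=0$, Theorem \ref{th3}(iii) provides a strictly increasing $C^\infty$ function $\psi$ such that, along a subsequence, $\wh\Lambda_n$ converges in probability to
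\[
I_d-\E\big[\ind_{\{Y_0\notin E\}}\mathrm{Cov}(X|Y_0)\big]=\Prob(Y_0\in E)\,I_d-\gamma'\beta\beta^\top .
\]
The smallest eigenvalue of this matrix is simple, with eigenvector $\beta$. Thus $\wh P_n\beta\to0$ in probability along the subsequence, although the link is infinitely differentiable.

\section{Proofs}\label{proofs}

\noindent After some lemmas we prove Theorems \ref{th2} and \ref{th3}, then Theorem \ref{th1}, which relies on them, and lastly Theorem \ref{th4}.

Assumptions \ref{asK} and \ref{ask} hold throughout. We write $k=k_n$, take $n$ so large that $4\leqslant k<n$, and fix $a\in(0,1)$ with $K(a)>0$. We put
\[
\nu_n(y,r)=\#\{j:Y_j\in B(y,r)\},\quad |\mathbf x|_p=\Big(\frac1n\sum_i\Vert x_i\Vert^p\Big)^{1/p},\quad \tau_i=\sum_jW_{ij}^2,
\]
and $\mathbf R=(R(Y_1),\ldots,R(Y_n))$. Since $\max_jW_{ij}=K(0)/S_i$,
\begin{equation}\label{tau}
(K(0)/S_i)^2\leqslant\tau_i\leqslant K(0)/S_i\leqslant1 .
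\end{equation}
By exchangeability, the probability that the index $1$ has a given property is the expected proportion of indices having it. Also, $H_1\to0$ in probability, because $k/n\to0$ and $Y_1$ lies almost surely in the support of $\mu$.

We use Besicovitch's covering theorem (\cite[Theorem 2.7]{mattila95}) in the following form. There is a constant $c_q$ such that any finite family of closed balls in $\R^q$ has a subfamily which covers all the centers and covers no point more than $c_q$ times.

\subsection{Preliminary lemmas}

The first lemma is the classical maximal inequality, applied to the empirical measure. It takes the place of Stone's domination condition.

\begin{Lem}\label{lmax}
For $1<p<\infty$ there is a constant $C_p$, depending only on $p$ and $q$, such that $|W\mathbf x|_p\leqslant C_p|\mathbf x|_p$ and $|W^\top\mathbf x|_p\leqslant C_p|\mathbf x|_p$ for all samples and all $\mathbf x$.
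\end{Lem}

\begin{proof}
Let $x_i^*$ be the largest mean of the $\Vert x_j\Vert$'s over the sets $\{j:Y_j\in B(Y_i,r)\}$, $r>0$. Besicovitch's theorem gives $\#\{i:x_i^*>t\}\leqslant c_qt^{-1}\sum_j\Vert x_j\Vert$, and clearly $x_i^*\leqslant\max_j\Vert x_j\Vert$. By Marcinkiewicz interpolation, $|\mathbf x^*|_p\leqslant C_p|\mathbf x|_p$. For $0\leqslant s<K(0)$, the set $\{j:K_{ij}>s\}$ is one of the sets above. Integrating in $s$ yields $\sum_jK_{ij}\Vert x_j\Vert\leqslant S_ix_i^*$, which proves the bound for $W$. The bound for $W^\top$ follows by duality, after enlarging $C_p$.
\end{proof}

\begin{Lem}\label{lloc}
We have $\Prob(\theta_1=1)\to1$ and, for every bounded Borel function $g$,
\[
\E\sum_jW_{1j}|g(Y_j)-g(Y_1)|\to0 .
\]
\end{Lem}

\begin{proof}
Let $\mathcal B$ be the set of indices $i$ with $\Vert Y_i\Vert\leqslant L$, $H_i\leqslant1$ and $\wh f_n(Y_i)<b$. For $i\in\mathcal B$ we have $H_i>0$ and $\nu_n(Y_i,aH_i)\leqslant nbH_i^q/K(a)$. Take a Besicovitch subfamily of the balls $B(Y_i,aH_i)$, $i\in\mathcal B$. Comparing volumes, $\sum(aH_i)^q\leqslant c_q(L+1)^q$ over this subfamily. Hence $\#\mathcal B/n\leqslant bc_q(L+1)^q/(a^qK(a))$. As $L$ is arbitrary,
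\begin{equation}\label{flow}
\lim_{b\downarrow0}\limsup_n\Prob\big(\wh f_n(Y_1)<b\big)=0,
\end{equation}
which gives the first assertion.

Assumption \ref{asK} implies $t^qK(t)\to0$ as $t\to\infty$. For $\delta>0$, the sum of the $W_{1j}$'s over $\{j:\Vert Y_j-Y_1\Vert>\delta\}$ vanishes if $H_1=0$, and otherwise is at most $H_1^{-q}K(\delta/H_1)/\wh f_n(Y_1)$. By \eqref{flow}, it tends to $0$ in probability. This proves the second assertion for bounded uniformly continuous $g$. Such functions are dense in $L^2(\mu)$, and by Lemma \ref{lmax} the expectation in the statement changes by at most $(C_2+1)\Vert g-g'\Vert_{L^2(\mu)}$ when $g$ is replaced by $g'$.
\end{proof}

\begin{Lem}\label{lexp}
\begin{enumerate}
\item[(i)] If $\E\Vert X\Vert^2<\infty$, then $\wh\Lambda_n=\Lambda+\frac1n\sum_i\tau_i\Gamma(Y_i)+\op(1)$. In particular, $\wh\Lambda_n\to\Lambda$ in probability if $S_1\to\infty$ in probability.
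\item[(ii)] Let $S_1\to\infty$ in probability and $1<p<\infty$. Let the pairs $(V_i,Y_i)$ be i.i.d. with $\E\Vert V_1\Vert^p<\infty$, and put $m_i=\E(V_i|Y_i)$. Then $\E|\Theta^sW\mathbf V-\mathbf m|_p^p\to0$ for $s=0,1,2$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) If $X$ is replaced by $X'$, each of $\wh\Lambda_n$, $\Lambda$ and $\frac1n\sum_i\tau_i\Gamma(Y_i)$ changes in $L^1$ by at most a constant times $\Vert X-X'\Vert_{L^2}(\Vert X\Vert_{L^2}+\Vert X'\Vert_{L^2})$. For $\wh\Lambda_n$ this follows from Lemma \ref{lmax}. So we may assume that $X$ is bounded. Put $\mathbf e=\mathbf X-\mathbf R$. By Lemma \ref{lloc} we may replace $\Theta$ by the identity and $W\mathbf R$ by $\mathbf R$, so that
\[
\wh\Lambda_n=\frac1n\sum_i(\mathbf R+W\mathbf e)_i(\mathbf R+W\mathbf e)_i^\top+\op(1).
\]
The term $\frac1n\sum_iR(Y_i)R(Y_i)^\top$ tends to $\Lambda$. Given the responses, the $e_j$'s are independent, centered and bounded. The cross term $\frac1n\sum_j(W^\top\mathbf R)_je_j^\top$ therefore has second moment $\mathrm O(1/n)$, by Lemma \ref{lmax}. The last term is $\frac1n\sum_{j,l}(W^\top W)_{jl}e_je_l^\top$. Its entries have conditional variances at most a constant times $n^{-2}\sum_{j,l}(W^\top W)_{jl}^2\leqslant C_2^4/n$. Its conditional mean is $\frac1n\sum_{i,j}W_{ij}^2\Gamma(Y_j)$. Since $W_{ij}^2\leqslant W_{ij}$, Lemma \ref{lloc} allows us to replace $\Gamma(Y_j)$ by $\Gamma(Y_i)$, and the expansion follows. The particular case comes from \eqref{tau} and dominated convergence.

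(ii) By Lemma \ref{lmax} we may assume that $V_1$ is bounded. It is then enough to combine Lemma \ref{lloc} with the bound $\E|W(\mathbf V-\mathbf m)|_2^2=\mathrm O(\E\tau_1)\to0$.
\end{proof}

\noindent Consistency thus depends on whether $S_1\to\infty$. The next two lemmas give sufficient conditions. Part (i) below adapts the cone argument of \cite{stone77}.

\begin{Lem}\label{lS}
We have $S_1\to\infty$ in probability in each of the following cases:
\begin{enumerate}
\item[(i)] $K(1^-)>0$;
\item[(ii)] $\Prob(H_1\leqslant e^{-\epsilon k})\to0$ for every $\epsilon>0$.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix an integer $m$, and let $k>m$.

(i) Let $\mathcal B$ be the set of $i$ such that $H_i>0$ and $\#\{j:\Vert Y_j-Y_i\Vert<H_i\}\leqslant m$. There are at least $(k-m)\#\mathcal B$ pairs $(i,j)$ with $i\in\mathcal B$ and $\Vert Y_j-Y_i\Vert=H_i$. Cover $\R^q\setminus\{0\}$ by $\gamma_q$ cones, in each of which all angles are less than $\pi/3$. If $u,u'$ lie in one cone and $\Vert u\Vert\leqslant\Vert u'\Vert$, then $\Vert u-u'\Vert<\Vert u'\Vert$. Fix $j$ and a cone. Among the indices $i$ paired with $j$ for which $Y_i-Y_j$ lies in this cone, let $i'$ maximize $\Vert Y_i-Y_j\Vert$. All of them satisfy $\Vert Y_i-Y_{i'}\Vert<H_{i'}$, so there are at most $m$. Hence $\#\mathcal B/n\leqslant\gamma_qm/(k-m)\to0$. Outside $\mathcal B$ we have $S_i\geqslant mK(1^-)$, and $m$ is arbitrary.

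(ii) Let $\mathcal B_r$ be the set of $i$ with $r<H_i\leqslant2r$ and $\nu_n(Y_i,aH_i)\leqslant m$. There are at least $k\,\#\mathcal B_r$ pairs $(i,j)$ with $i\in\mathcal B_r$ and $\Vert Y_i-Y_j\Vert\leqslant2r$. A ball of radius $2r$ is covered by $\gamma_{q,a}$ sets of diameter at most $ar$, each containing at most $m$ of the $Y_i$'s with $i\in\mathcal B_r$. So $\#\mathcal B_r/n\leqslant\gamma_{q,a}m/k$. Summing over $r=2^{-l}$, $1\leqslant l\leqslant\lceil\epsilon k/\log2\rceil$, we get
\[
\limsup_n\Prob\big(S_1\leqslant mK(a)\big)\leqslant\gamma_{q,a}\,m\,\epsilon/\log2 .
\]
It remains to let $\epsilon\downarrow0$.
\end{proof}

\noindent Let $\kappa_q$ be the volume of the unit ball. Let $D$ be the set of $y$ at which $\mu(B(y,r))/(\kappa_qr^q)$ has a limit $f(y)\in(0,\infty)$ as $r\downarrow0$, and let $D'$ be the set of atoms of $\mu$. By Lebesgue's differentiation theorem, $D$ carries the absolutely continuous part of $\mu$.

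\begin{Lem}\label{lac}
\begin{enumerate}
\item[(i)] $S_1\to\infty$ in probability on the event $\{Y_1\in D\cup D'\}$.
\item[(ii)] If $\mu(D\cup D')=1$, then $\frac1n\E\sum_{i,j}|W_{ij}-W_{ji}|\to0$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We condition on $Y_1=y$. If $y\in D'$ then, with probability tending to $1$, $H_1=0$ and $S_1\geqslant kK(0)$. Let $y\in D$. The level sets of $u\mapsto K(\Vert u\Vert)$ are balls and $\sup_rr^{-q}\mu(B(y,r))<\infty$. Integrating over the levels, dominated convergence gives $\int K(\Vert z-y\Vert/h)\,\mu(dz)\sim f(y)h^q$ as $h\downarrow0$. Put $h_n(y)=(k/(n\kappa_qf(y)))^{1/q}$. By Chebyshev's inequality, for each $t>0$, both
\[
\frac1k\nu_n(y,th_n(y))\quad\text{and}\quad\frac{\kappa_q}k\sum_jK\Big(\frac{\Vert Y_j-y\Vert}{th_n(y)}\Big)
\]
tend to $t^q$ in probability. Both are monotone in $t$. As in \cite{collomb79,moore77}, we deduce that, in probability,
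\begin{equation}\label{sand}
\frac{H_1}{h_n(y)}\to1,\qquad\frac{\nu_n(y,tH_1)}k\to t^q,\qquad\frac{\kappa_q}k\sum_jK\Big(\frac{\Vert Y_j-y\Vert}{tH_1}\Big)\to t^q .
\end{equation}
Taking $t=1$ gives $\kappa_qS_1/k\to1$.

(ii) Given the sample, draw $I$ uniformly in $\{1,\ldots,n\}$, and then $J$ with probabilities $W_{Ij}$. For any set $\mathcal B$ of indices determined by the sample, Lemma \ref{lmax} gives $\Prob(J\in\mathcal B)\leqslant C_2\Prob(I\in\mathcal B)^{1/2}$. So the limits $H_i/h_n(Y_i)\to1$ and $\kappa_qS_i/k\to1$ on $\{Y_i\in D\}$ hold in probability for $i=J$ as well as for $i=I$. Apply Lemma \ref{lloc} to $g=\ind_Df/(1+f)$. On $\{Y_I\in D\}$, it shows that $Y_J\in D$ with probability tending to $1$ and that $f(Y_J)/f(Y_I)\to1$. Therefore $H_J/H_I\to1$ and $S_J/S_I\to1$ in probability on this event.

Fix $t\in(0,1)$ and put $W_{ij}^t=tK(\Vert Y_j-Y_i\Vert/(tH_i))/S_i\leqslant W_{ij}$. If $H_J\geqslant tH_I$ and $S_J\leqslant S_I/t$, then $W_{JI}\geqslant W_{IJ}^t$. If $H_I=0$, then $Y_J=Y_I$ and $W_{JI}=W_{IJ}$. Hence $\Prob(W_{JI}<W_{IJ}^t)\to0$. Now
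\[
\frac1n\E\sum_{i,j}(W_{ij}-W_{ji})^+\leqslant\Prob(W_{JI}<W_{IJ}^t)+\E\Big(1-\sum_jW_{1j}^t\Big),
\]
and by \eqref{sand} the upper limit of the right side is at most $1-t^{q+1}$. Let $t\uparrow1$. The sum of the absolute values is twice the sum of the positive parts.
\end{proof}

\noindent The last two lemmas prepare the counterexamples. In them $q=1$, $K(1^-)=0$, and $Y$ has no atoms. We write $\psi(\mathbf Y)=(\psi(Y_1),\ldots,\psi(Y_n))$. Choose $\eta_n\in(0,1)$ such that $\eta_n\to0$ and $nK(1-\eta_n)\to0$, and put
\[
O_n=\Big\{\mathbf y\in\R^n:\ \min_{j\geqslant2}|y_j-y_1|>(1-\eta_n)H_1(\mathbf y)\Big\},
\]
where $H_1(\mathbf y)$ is the bandwidth at $y_1$ computed from $\mathbf y$. This set is open, since $H_1(\cdot)$ is continuous. On $O_n$ we have $S_1\leqslant K(0)+nK(1-\eta_n)$, so $\tau_1\to1$ uniformly on $O_n$, by \eqref{tau}.

A sequence $(\psi_L)$ of strictly increasing functions is called \emph{steep} on an interval $(s,t)$ if
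\[
\lim_{L\to\infty}\frac{\psi_L(u)-\psi_L(s)}{\psi_L(u')-\psi_L(s)}=0\qquad\text{whenever }s<u<u'<t .
\]

\begin{Lem}\label{lsteep}
If $(\psi_L)$ is steep on each of $m$ disjoint intervals with union $G$ then, for fixed $n$,
\[
\limsup_{L\to\infty}\Prob\big(Y_1\in G,\ \psi_L(\mathbf Y)\notin O_n\big)\leqslant mk/n .
\]
\end{Lem}

\begin{proof}
The probability that $Y_1$ is among the $k$ smallest observations of one of the intervals is at most $mk/n$. Outside this event, suppose that $Y_1$ lies in the interval $(s,t)$, and put $z_j=\psi_L(Y_j)-\psi_L(s)$. As $L\to\infty$, the ratio $|z_j-z_1|/z_1$ tends to $\infty$ if $Y_j>Y_1$, is at least $1$ if $Y_j\leqslant s$, and tends to $1$ if $s<Y_j<Y_1$. The last case occurs for at least $k$ indices. So $H_1(\psi_L(\mathbf Y))/z_1$ and $\min_{j\geqslant2}|z_j-z_1|/z_1$ both tend to $1$, and $\psi_L(\mathbf Y)\in O_n$ for $L$ large.
\end{proof}

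\begin{Lem}\label{lbaire}
Let $\mathscr F$ be a completely metrizable space of continuous functions in which convergence implies pointwise convergence. Let $G$ be a Borel set, let $\mathcal O_n,\mathcal O_n'$ be open in $\R^n$, and put
\[
\pi_n(\psi)=\Prob(Y_1\in G,\,\psi(\mathbf Y)\in\mathcal O_n)+\Prob(Y_1\notin G,\,\psi(\mathbf Y)\in\mathcal O_n').
\]
If $\sup_{\psi\in\mathcal U}\pi_n(\psi)\to1$ for every nonempty open $\mathcal U\subset\mathscr F$, then $\limsup_n\pi_n(\psi)=1$ for all $\psi$ in a dense $G_\delta$ set.
\end{Lem}

\begin{proof}
By Fatou's lemma, $\pi_n$ is lower semicontinuous. The sets $\bigcup_{n\geqslant l}\{\pi_n>1-1/l\}$ are thus open and dense, and Baire's theorem applies.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
In both cases $S_1\to\infty$ in probability, by Lemma \ref{lS}(i) or Lemma \ref{lac}(i). Hence $\wh\Lambda_n\to\Lambda$ in probability.

\smallskip

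\noindent\textit{Step 1: the rate.} Put $Z_j=QX_j$, $U_j=PX_j$ and $\mathbf T=M\mathbf U$. Let $\mathcal G$ be generated by the pairs $(U_j,Y_j)$, $j\leqslant n$. Given $\mathcal G$, the $T_j$'s are fixed, and the $Z_j$'s are independent and centered by Assumption \ref{asM}. By Lemma \ref{lmax}, $\E\Vert T_1\Vert^4=\E|\mathbf T|_4^4$ is bounded in $n$. Therefore
\[
\Delta_n:=Q\wh\Lambda_nP=\frac1n\sum_jZ_jT_j^\top\quad\text{satisfies}\quad\E\Vert\Delta_n\Vert^2=\frac1n\E\big(\Vert Z_1\Vert^2\Vert T_1\Vert^2\big)=\mathrm O(1/n).
\]
Let $\Pi$ map a symmetric matrix to the projector onto its $N$ leading eigenvectors. By standard perturbation theory (\cite[Chapter II]{kato76}), $\Pi$ is smooth near $\Lambda$, and its differential at $\Lambda$ is $\Delta\mapsto Q\Delta\Lambda^++\Lambda^+\Delta Q$. The matrix $\wh\Lambda_n-\Delta_n-\Delta_n^\top$ commutes with $P$ and tends to $\Lambda$. So its image under $\Pi$ is exactly $P$, with probability tending to $1$. It follows that
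\begin{equation}\label{lin}
\wh P_n-P=\Delta_n\Lambda^++\Lambda^+\Delta_n^\top+\op(n^{-1/2})=\mathrm O_p(n^{-1/2}).
\end{equation}

\noindent\textit{Step 2: studentization.} By \eqref{lin},
\[
\sqrt n\,\Tr\big(A(\wh P_n-P)\big)=\frac1{\sqrt n}\sum_j\xi_j+\op(1),\qquad \xi_j=2Z_j^\top\Xi\,T_j=2X_j^\top\Xi\,(M\mathbf X)_j .
\]
Given $\mathcal G$, the $\xi_j$'s are independent and centered. For any event $\Omega$, the Cauchy--Schwarz inequality bounds $\E(\xi_1^2\ind_\Omega)$ by a constant times $\E^{1/2}(\Vert X_1\Vert^4\ind_\Omega)$. So $\xi_1^2$ is uniformly integrable in $n$. Put $s_n^2=\frac1n\sum_j\E(\xi_j^2|\mathcal G)$. Truncation and the conditional Chebyshev inequality give $|\boldsymbol\xi|_2^2-s_n^2=\op(1)$. Moreover,
\[
\big|\wh\sigma_A-|\boldsymbol\xi|_2\big|\leqslant2\Vert\wh\Xi-\Xi\Vert\,|\mathbf X|_4\,|M\mathbf X|_4=\op(1).
\]
We now bound $s_n$ from below. Put $\xi_j^0=2X_j^\top\Xi R(Y_j)$ and $V_j=2\xi_j^0\,\Xi^\top X_j$, which belongs to $L^{4/3}$. By H\"older's inequality and Lemma \ref{lexp}(ii) with $p=4/3$ and $p=4$,
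\[
\frac1n\sum_j\xi_j\xi_j^0=\frac1n\sum_i(\Theta W\mathbf V)_i^\top(\Theta W\mathbf X)_i\to\E\big(V_1^\top R(Y_1)\big)=\sigma_A^2
\]
in probability. As $|\boldsymbol\xi^0|_2\to\sigma_A$, the Cauchy--Schwarz inequality yields $|\boldsymbol\xi|_2\geqslant\sigma_A+\op(1)$. Hence $s_n\geqslant\sigma_A+\op(1)$ and $\wh\sigma_A/s_n\to1$ in probability. Uniform integrability also gives $\E(\xi_1^2\ind_{\{|\xi_1|>\epsilon\sqrt n\}})\to0$ for each $\epsilon>0$. So Lindeberg's condition holds conditionally on $\mathcal G$, in probability, and $\sum_j\xi_j/(\sqrt n\,s_n)\stackrel{\mathscr D}{\rightarrow}\mathcal N(0,1)$. This proves the studentized limit in both cases.

\smallskip

\noindent\textit{Step 3: the expansion in (ii).} Let $\mathbf g=(g(Y_i))_i$ with $g$ bounded. Lemmas \ref{lloc} and \ref{lac}(ii) give $\E|W^\top\mathbf g-\mathbf g|_1\to0$, while $|W^\top\mathbf g-\mathbf g|_8$ is bounded by Lemma \ref{lmax}. Thus $\E|W^\top\mathbf g-\mathbf g|_4^4\to0$. By Lemma \ref{lmax}, this extends to all $g\in L^4(\mu)$, and in particular to $R$. Since $\E(U_j|Y_j)=R(Y_j)$ and
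\[
\mathbf T-\mathbf R=W^\top(\Theta^2W\mathbf U-\mathbf R)+(W^\top\mathbf R-\mathbf R),
\]
Lemma \ref{lexp}(ii) gives $\E\Vert T_1-R(Y_1)\Vert^4\to0$. Consequently,
\[
\E\Big\Vert\sqrt n\,\Delta_n-\frac1{\sqrt n}\sum_jZ_jR(Y_j)^\top\Big\Vert^2=\E\big(\Vert Z_1\Vert^2\Vert T_1-R(Y_1)\Vert^2\big)\to0,
\]
and we conclude by \eqref{lin}.\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

(i) The set $\mathscr Z$ is convex and compact, being a weak$^*$ continuous affine image of $\{0\leqslant w\leqslant1\}\subset L^\infty(\mu)$. Its support function on symmetric matrices is $A\mapsto\Tr(A\Lambda)+\E[\Tr(A\Gamma(Y))^+]$. As $0\leqslant\tau_i\leqslant1$, the distance from $\Lambda+\frac1n\sum_i\tau_i\Gamma(Y_i)$ to $\mathscr Z$ is at most
\[
\sup_{\Vert A\Vert\leqslant1}\Big|\frac1n\sum_i\Tr(A\Gamma(Y_i))^+-\E\big[\Tr(A\Gamma(Y))^+\big]\Big| .
\]
This tends to $0$ by the law of large numbers, because the summands are Lipschitz in $A$ with integrable constants $\Vert\Gamma(Y_i)\Vert$. Lemma \ref{lexp}(i) concludes.

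\smallskip

(ii) The space $\mathscr H$ is a $G_\delta$ subset of $C[0,1]$, hence completely metrizable. Let $G$ be a finite union of dyadic intervals. We apply Lemma \ref{lbaire} with $\mathcal O_n=O_n$ and the open set
\[
\mathcal O_n'=\big\{\mathbf y:\ \#\{j:|y_j-y_1|<aH_1(\mathbf y)\}\geqslant ak/2\big\}.
\]
By \eqref{tau}, $\tau_1\to0$ uniformly on $\mathcal O_n'$. By \eqref{sand}, $\Prob(\mathbf Y\in\mathcal O_n')\to1$.

Let $\mathcal U$ be open and $\psi_0\in\mathcal U$. Divide $[0,1]$ into $m$ equal dyadic cells. Take them so small that $G$ is a union of cells, and that $\mathcal U$ contains every $\psi\in\mathscr H$ which agrees with $\psi_0$ at their endpoints. On each cell $[s,t]$, define
\begin{equation}\label{psiL}
\psi_L(u)=\psi_0(s)+\big(\psi_0(t)-\psi_0(s)\big)\,\chi_L\Big(\frac{u-s}{t-s}\Big),
\end{equation}
with $\chi_L(x)=x^L$ on the cells of $G$ and $\chi_L(x)=x$ on the others. Then $\psi_L\in\mathcal U$, and $(\psi_L)$ is steep on each cell of $G$. Suppose that $Y_1\notin G$ has at least $k$ observations on each side within its cell. Since $\psi_L$ is affine there, $\psi_L(\mathbf Y)\in\mathcal O_n'$ if and only if $\mathbf Y\in\mathcal O_n'$. With Lemma \ref{lsteep}, we get
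\[
\sup_{\mathcal U}\pi_n\geqslant1-3mk/n-\Prob(\mathbf Y\notin\mathcal O_n')\to1 .
\]
So, for $\psi$ in a dense $G_\delta$ set, there is a subsequence along which $\tau_1-\ind_G(Y_1)\to0$ in probability, $\tau_1$ being computed from $\psi(\mathbf Y)$. By Lemma \ref{lexp}(i) and dominated convergence, $\wh\Lambda_n^\psi\to\Lambda+\E(\ind_G(Y)\Gamma(Y))$ in probability along it.

We intersect these $G_\delta$ sets over the countably many $G$. The functions $\ind_G$ are weak$^*$ dense in $\{0\leqslant w\leqslant1\}$, so the limits obtained are dense in $\mathscr Z$. The set of subsequential limits in probability is closed, and therefore contains $\mathscr Z$.

\smallskip

(iii) Let $\mathscr F_0$ be the convex cone of nondecreasing $C^\infty$ functions whose derivative vanishes on a neighborhood of $E$. Let $\mathscr F$ be the set of $\psi$, in the closure of $\mathscr F_0$ in the Fr\'echet space $C^\infty(\R)$, such that $\psi'>0$ outside $E$. These functions are strictly increasing, since $E$ has empty interior. Write $\R\setminus E$ as a countable union of compact sets $E_l$. Then $\mathscr F$ is a $G_\delta$ subset of a closed set, hence completely metrizable. It is nonempty: take $\varphi_l\in\mathscr F_0$ with $\varphi_l'>0$ on $E_l$, and add them with positive coefficients that decrease fast enough. Fix $\varphi\in\mathscr F$.

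Let $\mathcal U$ be an open subset of $C^\infty(\R)$ that meets $\mathscr F$. It contains some $\psi_0\in\mathscr F_0$, and $\psi_0$ is constant on each of $m$ disjoint bounded open intervals covering $E$, for some finite $m$. Put
\[
\psi_L(y)=\psi_0(y)+\epsilon_L\int_0^ye^{Lx}\varphi'(x)\,dx,
\]
where $\epsilon_L>0$ is so small that $\psi_L\in\mathcal U$. The operation applied to $\varphi$ is continuous and preserves $\mathscr F_0$, so $\psi_L\in\mathscr F$. On each of the $m$ intervals $(s,t)$, for $s<u<u''<u'<t$,
\[
\frac{\psi_L(u)-\psi_L(s)}{\psi_L(u')-\psi_L(s)}\leqslant e^{-L(u''-u)}\,\frac{\varphi(u)-\varphi(s)}{\varphi(u')-\varphi(u'')}\to0 .
\]
Thus $(\psi_L)$ is steep on them. Apply Lemma \ref{lsteep}, and then Lemma \ref{lbaire} with $G=E$, $\mathcal O_n=O_n$ and $\mathcal O_n'=\R^n$. We obtain $\psi\in\mathscr F$ and a subsequence along which $\tau_1\to1$ in probability on $\{Y_1\in E\}$. On $\{Y_1\notin E\}$, the distribution of $\psi(Y_1)$ is absolutely continuous, because $\psi'>0$ there. So $\tau_1\to0$ in probability on this event, by Lemma \ref{lac}(i). Lemma \ref{lexp}(i) gives the result.\hfill$\Box$

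\subsection{Proof of Theorem \ref{th1}}

Under (a), Lemmas \ref{lexp}(i) and \ref{lS}(i) give (b), and \eqref{lin} gives (d). Each of (b) and (d) implies (c). If (a) fails, Model B of Section \ref{ex} contradicts (c) when $q=1$. For $q>1$, we place the response on a coordinate axis. This does not change $W$, which ignores the normalization of $K$, and by Lemma \ref{lexp}(i) it does not change the limit. So (a) to (d) are equivalent.

To treat (e), we use $n$ observations and $k=k_{n-1}+1$, a sequence that still satisfies Assumption \ref{ask}. The estimator $\wh R_0$ built from the $n-1$ observations other than the $i$th takes at $Y_i$ the value
\[
(W'\mathbf X)_i=\sum_{j\neq i}K_{ij}X_j\Big/\sum_{j\neq i}K_{ij}.
\]
Thus (e) says that $\E|W'\mathbf X-\mathbf R|_2^2\to0$.

Assume (a). Removing $i$ from a set with at least two elements at most halves its size, so the proof of Lemma \ref{lmax} gives $\Vert(W'\mathbf x)_i\Vert\leqslant2x_i^*$. We may therefore assume that $X$ is bounded. Then $(W\mathbf X)_1-(W'\mathbf X)_1=W_{11}\big(X_1-(W'\mathbf X)_1\big)$ tends to $0$ in $L^2$, and Lemma \ref{lexp}(ii) gives (e).

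Assume now that $K(1^-)=0$. As before, it is enough to take $q=1$. Let $Y$ be uniform on $[0,1]$, and let $X$ be independent of $Y$, with a first coordinate equal to $0$ or $1$ with probability $1/2$. We find $\psi\in\mathscr H$ such that, with the response $\psi(Y)$, the distance from the first coordinate of $(W'\mathbf X)_1$ to $\{0,1\}$ tends to $0$ in probability along a subsequence. Since the true value is $1/2$, this contradicts (e).

If $K$ vanishes somewhere in $[0,1)$, then $(W'\mathbf X)_1=0$ on $O_n$ for $n$ large. The proof of Theorem \ref{th3}(ii) with $G=[0,1]$ then provides $\psi$.

Suppose that $K>0$ on $[0,1)$. Let $\mathcal O_n$ be the interior of the set of $\mathbf y$ for which one of the weights $K_{1j}$, $j\geqslant2$, is positive and at least $n^2$ times each of the others. It suffices to check the hypothesis of Lemma \ref{lbaire} with $G=[0,1]$. For $L\geqslant2$, put $x_L=1$ and $x_0=0$. For $l=L,\ldots,2$, choose $x_{l-1}\in(0,x_l/L)$ so small that
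\[
L\,K(1-x_{l-1}/x_l)\leqslant K(1-x_l/2).
\]
Define $\psi_L$ by \eqref{psiL}, where $\chi_L$ is now piecewise linear with $\chi_L(l/L)=x_l$. This sequence is steep on every cell. Outside the exceptional event of Lemma \ref{lsteep}, and for $L$ large, the $k-1$ other responses nearest to $\psi_L(Y_1)$ are those just below it in its cell. Let $z>z'>z''>z^*$ be the values of $\chi_L$ corresponding to $Y_1$ and to the first, second and last of these neighbors. For $L$ large there is an $l$ with $z''<x_{l-1}<x_l<z'$. The two smallest distances to $\psi_L(Y_1)$, divided by the bandwidth, are numbers $\rho'<\rho''$ with
\[
1-\rho'=\frac{z'-z^*}{z-z^*}>\frac{x_l}2,\qquad 1-\rho''=\frac{z''-z^*}{z-z^*}\leqslant\frac{z''}z<\frac{x_{l-1}}{x_l}.
\]
These strict inequalities persist in a neighborhood of $\psi_L(\mathbf Y)$, and they imply $K(\rho')\geqslant LK(\rho'')$. So $\psi_L(\mathbf Y)\in\mathcal O_n$ for $L$ large, and $\sup_{\mathcal U}\pi_n\geqslant1-mk/n\to1$.\hfill$\Box$

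\subsection{Proof of Theorem \ref{th4}}

Assume \eqref{thr}. For a distribution in $\mathscr P_\omega$ and $\epsilon>0$, Markov's inequality gives
\[
\Prob(H_1\leqslant e^{-\epsilon k})\leqslant\frac{nC\,\omega(e^{-\alpha\epsilon k})}{k-1}\to0,
\]
and consistency follows from Lemmas \ref{lS}(ii) and \ref{lexp}(i).

Conversely, suppose that $\omega(e^{-ck_n})\geqslant\delta k_n/n$ for some $c,\delta>0$ and all $n$ in an infinite set $\mathcal N$. The integral condition forces $K=0$ on $[1,\infty)$. We construct $\mu$ on a line.

\smallskip

\noindent\textit{Step 1: construction.} Stage $l$ consists of $m_l$ disjoint closed intervals of length $\ell_l$, each of mass $1/m_l$. Stage $0$ is $[0,1]$. Given stage $l-1$, choose $n=n_l\in\mathcal N$ large and put $k=k_n$. Cut each interval into $\lfloor n/(4km_{l-1})\rfloor$ equal blocks. Each block has a mass $p\in[4k/n,8k/n]$ and length $h=\ell_{l-1}m_{l-1}p$. We take $n$ so large that $h\geqslant p^2$. In each block $[u,u+h]$ we keep the $k$ intervals
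\[
J_j=\big[u+4^{-j}h,\ u+(4^{-j}+4^{-k})h\big],\qquad j=1,\ldots,k,
\]
each of mass $p/k\leqslant8/n$. They form stage $l$, so that $\ell_l=4^{-k}h$. These masses define a probability measure $\mu$ on the intersection of all the stages.

\smallskip

\noindent\textit{Step 2: the modulus of continuity.} Put $\alpha=\min(1/4,\,c/\log16)$ and $C=\max(1/\omega(1),\,8/\delta)$. Since $\ell_l\geqslant p^24^{-k}\geqslant\min(p^4,16^{-k})$, we have $\ell_l^\alpha\geqslant\min(p,e^{-ck})$. As $\omega(p)\geqslant\omega(1)p$ and $\omega(e^{-ck})\geqslant\delta p/8$, it follows that
\[
1/m_l\leqslant p\leqslant C\omega(\ell_l^\alpha).
\]
The inequality $1/m_l\leqslant C\omega(\ell_l^\alpha)$ also holds for $l=0$. If $\ell_l\leqslant r\leqslant h$, a ball of radius $r$ meets at most $4$ blocks, so its mass is at most $4p\leqslant4C\omega(r^\alpha)$. If $h\leqslant r\leqslant\ell_{l-1}$, it meets at most $4r/h$ blocks, so its mass is at most
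\[
\frac{4r}{\ell_{l-1}m_{l-1}}\leqslant4Cr\,\frac{\omega(\ell_{l-1}^\alpha)}{\ell_{l-1}}\leqslant4C\omega(r^\alpha),
\]
because $\omega(r^\alpha)/r$ is nonincreasing. Thus $\mu$ satisfies the condition defining $\mathscr P_\omega$.

\smallskip

\noindent\textit{Step 3: inconsistency.} Let $n=n_l$. With probability tending to $1/2$, $Y_1$ lies in an interval $J_j$ of stage $l$ with $j\leqslant k/2$. Condition on such a value $Y_1=y$, in the block $[u,u+h]$, and put $z=y-u\in[4^{-j}h,\,2\cdot4^{-j}h]$. The interval $[u,y]$ has mass at least $p/2\geqslant2k/n$. By Chebyshev's inequality, $H_1\leqslant z$ with probability tending to $1$, uniformly in $y$. In that case
\[
S_1\leqslant S':=K(0)+\sum_{i\geqslant2}K(|Y_i-y|/z).
\]
Only the points of $(u,u+2z)$ contribute to $S'$, and they lie in $J_j\cup\cdots\cup J_k$. A point of $J_{j+s}$, $s\geqslant1$, contributes at most $K(1-2\cdot4^{-s})$. Hence the conditional mean of $S'$ is at most
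\[
C'=9K(0)+8\sum_{s\geqslant1}K(1-2\cdot4^{-s}),
\]
which is finite by the integral condition. By Markov's inequality, $\liminf_l\Prob(S_1\leqslant2C')\geqslant1/4$. By \eqref{tau}, $\E\tau_1$ does not tend to $0$ along $(n_l)$.

Take $X\sim\mathcal N(0,I_d)$ independent of $Y$. Then $\Lambda=0$, while Lemma \ref{lexp}(i) gives $\wh\Lambda_n=\big(\frac1n\sum_i\tau_i\big)I_d+\op(1)$. The mean of the $\tau_i$'s lies in $[0,1]$ and its expectation does not tend to $0$. So $\wh\Lambda_n$ does not converge to $\Lambda$ in probability.\hfill$\Box$

\end{document}
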